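# How Often Must a Client Participate? Sharp Thresholds for Bayesian Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device Federated Learning (FL), a client is rarely available, sometimes only once. We determine how many times each client must be contacted before the server can sample the posterior given all the data. Consider $b$ clients with smooth convex potentials in dimension $d$, an $m$-strongly log-concave posterior, a bounded condition number, and gradient heterogeneity $B^\star$ at the mode. Set $\mathcal H=B^\star/m+d/b$. We show that $r$ participations per client suffice, in total variation, when $b^r$ exceeds $\mathcal H$ by a polylogarithmic factor. When $b^r$ falls short by such a factor, no protocol sending polynomially many bits succeeds. The optimal number of participations is therefore $\lceil\log\mathcal H/\log b\rceil$, except near the transitions. For a single participation and $B^\star/m\ge d$, the cost of sampling in Wasserstein distance jumps from $\tilde O(d)$ bits per client to $e^{\Omega(d)}$ bits in total. Our sampler fixes the Langevin noise in advance and lets successive clients correct one whole trajectory.

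## 1 INTRODUCTION

Vono et al. (2022) identified three obstacles to Bayesian FL: limited bandwidth, statistical heterogeneity and partial participation. Their analysis of Quantised Langevin Stochastic Dynamics (`QLSD`) shows how the last two interact. If the chain runs for one relaxation time and each client is active $r$ times on average, their bound on $mW_2^2$ contains a term of order $B^\star/(mr)$. They remove this term in two ways. `QLSD`$^\star$ requires the posterior mode beforehand, and `QLSD`$^{++}$ builds a memory of each client over repeated visits. Both need clients to come back.

This raises a basic question: how many visits does Bayesian inference need? A bound up to a constant factor does not answer it, since a system that sees each device once cannot run a method needing two visits.

Later federated samplers improve the compression scheme or the number of rounds (Sun et al., 2022; Karagulyan and Richtárik, 2023; Plassier et al., 2023; Liang et al., 2026), but contact clients repeatedly. One-shot and streaming methods rely on density estimation or on approximate normality (Neiswanger et al., 2014; Lee et al., 2025).

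The closest results concern point estimation. Frostig et al. (2015) and Li et al. (2022) attain the statistical accuracy of the empirical minimiser in one pass. Hannah et al. (2018) find the number of passes for finite-sum minimisation up to a constant factor, with a lower bound for a restricted class of algorithms. Lower bounds on *rounds* are known for structured optimisation methods (Arjevani and Shamir, 2015; Wang, 2026) and for parallel sampling oracles (Dogariu, 2026). Table 1 gives an overview.

**Table 1:** Participations per client at bounded condition number.

| Method | Task | Participations | Matching lower bound |
|---|---|---|---|
| `QLSD` | sampling | bias bound decays as $1/r$ | none |
| Liang et al. (2026) | sampling | $O((d/\varepsilon^2)^{1/3})$, logarithmic at low heterogeneity | none |
| Hannah et al. (2018) | optimisation | $O(1+\log(1/\varepsilon)/\log b)$ | restricted algorithms |
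| This work | sampling | $\lceil\log\mathcal H/\log b\rceil$ | all protocols of polynomial cost |

**Contributions.** (1) We introduce a sampler, `PLSD`, whose squared total variation error after $r$ participations is $\tilde O(\mathcal H/b^r)$. Clients keep no state and the mode is not known in advance. (2) We give a compressed version in which each client sends at most one message of $\tilde O(d)$ bits. (3) We prove that the threshold $b^r\approx\mathcal H$ is optimal, even with adaptive scheduling, unlimited local computation and a free downlink. (4) We show that the term $d/b$ is specific to sampling: it is needed even when the mode is known and all clients agree on it.

**Notations and Conventions.** We write $|\cdot|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$, $\mathrm{KL}$, $W_2$ for the usual distances. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides polylogarithmic factors at fixed $r$ and condition number. A *path* is a sequence $u=(u_0,\dots,u_n)$ in $\mathbb R^d$. Maps on $\mathbb R^d$ act on paths term by term, and a vector is identified with a constant path.

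## 2 PATHWISE LANGEVIN STOCHASTIC DYNAMICS

**Problem Statement.** Client $i\in[b]$ holds a potential $U_i:\mathbb R^d\to\mathbb R$. The server must sample from
$$\pi(\theta)\propto e^{-U(\theta)},\qquad U=\sum_{i=1}^bU_i .$$

A *protocol* is a sequence of sessions. In each session the server selects a client, using the history and a shared random string. That client sees the whole history and replies with a prefix-free binary message, which may be any measurable function of what it knows. Finally the server outputs a point $\hat\theta$.

The protocol has *$r$ participations* if no client is selected more than $r$ times. Its *cost* on a class of instances is the supremum of the expected number of bits uploaded. Local steps, client memory and compression are all covered by this model.

**Proposed Methodology.** A Markov chain forgets its past, so it weights early clients less than late ones. Their local gradients then fail to cancel, although they sum to zero at the mode.

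*Pathwise Langevin Stochastic Dynamics* (`PLSD`) avoids this by separating Langevin time from the order in which clients arrive. The server draws all the Gaussian noise first and maintains a guess of the whole trajectory, as in Picard samplers (Shen and Lee, 2019; Anari et al., 2024).

Clients arrive in random order and are grouped into cohorts. Consecutive cohorts evaluate their gradients on one common path, which measures the offset between them. The server uses these offsets to give every client the same weight. This is a cohort form of the recursive estimator of Li et al. (2022), which builds on Nguyen et al. (2017).

Cohorts first grow geometrically and then shrink geometrically, so the heterogeneity cancels almost completely within one pass. Between passes we use a memory term, in the spirit of `QLSD`$^{++}$, stored on the server.

Let $0=t_0<t_1<\dots<t_K\le b-N/2$, with $N$ even. Cohort $k$ occupies the positions $\mathcal A_k=\{t_{k-1}+1,\dots,t_k\}$ and has size $b_k=t_k-t_{k-1}$. Let $G_i$ be $\nabla U_i$ with each coordinate rounded to the nearest multiple of $\delta/\sqrt d$. Parameters are set in Section 3.

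> **Algorithm 1** (`PLSD`)
>
> Draw independent $Z_1,\dots,Z_n\sim\mathrm N(0,I_d)$. Set the memory paths $\eta_i$ to zero. Repeat the following pass $r$ times.
>
> 1. Draw a fresh uniform permutation $\tau$ of $[b]$. Set $\Sigma^0=0$ and $\bar\eta=b^{-1}\sum_i\eta_i$.
> 2. In the first pass, start from $\theta=0$, apply $\theta\leftarrow\theta-G_{\tau(t)}(\theta)/M$ for $t=b,\dots,b-N/2+1$, and set $x^1=\theta$. In later passes, $x^1$ is the last path of the previous pass.
> 3. For $k=1,\dots,K$, each client $i=\tau(t)$ with $t\in\mathcal A_k$ returns $G_i(x^k)$ and, if $k>1$, $G_i(x^{k-1})$. The server computes
> $$\Sigma^k=\Sigma^{k-1}+\frac1{b_k}\sum_{t\in\mathcal A_k}\mathscr C_t\Big(t_kG_{\tau(t)}(x^k)-t_{k-1}G_{\tau(t)}(x^{k-1})-b_k\eta_{\tau(t)}\Big),$$
> $$y^k=x^k-(\Sigma^k/t_k+\bar\eta)/M,$$
> $$x^{k+1}_0=y^k_0,\qquad x^{k+1}_{s+1}=(1-\alpha)x^{k+1}_s+\alpha y^k_s+\sqrt{2\gamma}\,Z_{s+1}.$$
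> 4. For every $k$ and every client $i$ of cohort $k$, set $\eta_i=G_i(x^k)$.
>
> **Output:** the endpoint $x^{K+1}_n$ of the last pass.

In `PLSD` each $\mathscr C_t$ is the identity. Every client is contacted at most once per pass. Under the Bernoulli participation model of Vono et al. (2022), a uniform order is obtained by choosing uniformly among the active clients not yet used in the pass.

**Compressed Alternative.** The variant `PLSD`$^\flat$ has $r=1$, omits step 4, and uses
$$(\mathscr C_tu)_s=u_0+n\,\mathbf 1\{s=s_t\}\,(u_s-u_0),$$
where the $s_t$ are independent and uniform on $[n]$. Each client then computes and sends at most four gradients.

## 3 THEORETICAL ANALYSIS

We use the convexity and smoothness conditions of Vono et al. (2022), together with a bound on the mode.

**H1.** Each $U_i$ is convex with $M$-Lipschitz gradient, and $U$ is $m$-strongly convex. Its minimiser satisfies $|\theta^\star|\le R$ and $\sum_i|\nabla U_i(\theta^\star)|^2\le B^\star$.

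Set
$$L=bM,\qquad \mu=m/b,\qquad \kappa=L/m,\qquad \mathcal H=\frac{B^\star}{m}+\frac db .$$

**Non-Asymptotic Analysis for Algorithm 1.** For $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$, take
$$\Lambda=\log\frac{bd(1+\sqrt m R)}{\varepsilon},\qquad N=2\lceil C_0\kappa^6\Lambda^5\rceil,\qquad \gamma=\frac{\varepsilon^2}{32\kappa^2dm},$$
$$n=1+\Big\lceil\frac{4\Lambda}{\gamma m}\Big\rceil,\qquad \alpha=\gamma L,\qquad \delta=\frac{\sqrt{\mu b^{-r}}}{6nb^2}.$$
With $u_k=\min(t_k,b-t_k)$, define the cohorts by
$$t_1=N,\qquad t_{k+1}=t_k+\lfloor u_k/(128\kappa)\rfloor,$$
and let $K$ be the first index with $b-t_K\le N$.

Write $\Lambda'=r\Lambda+\log(1+\mathcal H)$, and let $\hat\pi$ be the law of the output conditionally on the permutations.

**Theorem 1.** *Assume H1 and $b\ge4\kappa N$. For every $r\ge1$, `PLSD` has $r$ participations and satisfies*
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\varepsilon+N\sqrt{\mathcal H\,(2N/b)^r}.$$
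*Each session uploads $O(\kappa^2d^2\Lambda\Lambda'/\varepsilon^2)$ bits in expectation.*

**Theorem 2.** *Assume H1 and $b\ge4\kappa N$. Then `PLSD`$^\flat$ has one participation and satisfies*
$$\big(m\,\mathbb E\,W_2^2(\hat\pi,\pi)\big)^{1/2}\le\varepsilon+256N\sqrt{\frac{B^\star/m+d}{b}}.$$
*Each session uploads $O(d\Lambda')$ bits in expectation.*

Conditioning on the order matters. Copies of the algorithm with independent noise can share the same sessions, and they yield conditionally independent draws from $\hat\pi$. Additional samples therefore need no additional participation.

**Lower Bounds.** Consider the class of all instances satisfying H1 with given constants, where $\kappa\ge3$ and $R^2\ge\mathcal H/\mu$. A protocol *fails* if, on some instance of this class, its output law $\nu$ satisfies both $\mathrm{TV}(\nu,\pi)\ge0.9$ and $mW_2^2(\nu,\pi)\ge1$.

**Theorem 3.** *Let $r\ge1$, $b\ge8r$, $\mathcal K\ge1$ and $q=\lceil4\log_2(200\,b^r\mathcal K)\rceil$. If*
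$$d\ge2(r+1)q\qquad\text{and}\qquad \mathcal H\ge b^r(Crq)^{3r+2},$$
*then every protocol with $r$ participations and cost at most $\mathcal K$ fails.*

**Theorem 4.** *If $b,d\ge C$ and $\mathcal H\ge Cb$, then every protocol with one participation and cost at most $e^{cd}$ fails.*

Both theorems allow $B^\star=0$. In that case every hard instance satisfies $\nabla U_i(0)=0$ for all $i$. Point estimation then needs no communication, yet sampling with one participation needs $b$ of order $\sqrt d$.

**Corollary 5.** *Fix $\kappa\ge3$ and $a,h>0$, with $h$ not an integer. Let $b\to\infty$ with $d=b^{a+o(1)}$, $\mathcal H=b^{h+o(1)}$ and $\mathcal H\le\mu R^2\le b^{O(1)}$. Then $\lceil h\rceil$ participations and polynomially many bits give vanishing total variation error. For $1\le r<h$, there is $\lambda>0$ such that every protocol with $r$ participations and cost at most $\exp(b^{\lambda})$ fails for large $b$.*

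The first claim is Theorem 1 with $\varepsilon=1/b$. The second is Theorem 3 with $\lambda<\min\{a,(h-r)/(3r+2)\}$.

**Consequences in the Big Data Regime.** In a regular model with $N_{\rm obs}$ observations, one expects $B^\star\asymp dN_{\rm obs}$ and $m\asymp N_{\rm obs}$. Whenever this scaling holds with bounded $\kappa$, we have $\mathcal H\asymp d$. Up to logarithms, the threshold for $r$ participations is then $b\approx d^{1/r}$.

In particular, one visit suffices when clients outnumber parameters by a polylogarithmic factor. By Theorem 2, the entire upload is then comparable to one full-participation round of `QLSD`. If the clients are batches of order $d$ observations from a single dataset, $r$ epochs suffice once $N_{\rm obs}\gg d^{1+1/r}$.

## 4 CONCLUSION

The number of participations needed for federated posterior sampling is governed by $B^\star/m+d/b$. Each participation compensates for one factor $b$ in this quantity, and no protocol of polynomial cost does better, up to logarithms.

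The results have limitations. The powers of $\kappa$ and of the logarithms are large and not optimised, and we report no experiments. The total variation guarantee uses messages quadratic in $d$. The lower bounds are worst-case under H1, so models with smoother Hessians may need fewer visits. Finding the sharp dependence on $\kappa$ remains open.

---

# Supplementary Material

**Notations and conventions.** For a random path, set $\|u\|=\max_s(\mathbb E|u_s|^2)^{1/2}$. Constants $C$ never depend on $C_0$. We use the following consequence of co-coercivity. If $f$ is convex with $M$-Lipschitz gradient, $v=\theta-\theta'$ and $D=\nabla f(\theta)-\nabla f(\theta')$, then
$$|v-D/M|^2\le|v|^2-\langle D,v\rangle/M\le|v|^2.\tag{S1}$$

## S1 PROOF OF THEOREM 1

Sections S1.1 and S1.2 cover both `PLSD` and `PLSD`$^\flat$.

### S1.1 The reference chain

Let $X_0=\theta^\star$ and $X_{s+1}=X_s-\gamma\nabla U(X_s)+\sqrt{2\gamma}Z_{s+1}$. Set $Y=X-\nabla U(X)/L$. The map $\theta\mapsto\theta-\gamma\nabla U(\theta)$ is $(1-\gamma m)$-Lipschitz and fixes $\theta^\star$, so
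$$\|X-\theta^\star\|^2\le2d/m.\tag{S2}$$

Define the linear filter $J$ by $(Ju)_0=u_0$ and $(Ju)_{s+1}=(1-\alpha)(Ju)_s+\alpha u_s$. Then $(Ju)_s=\sum_{s'}J_{ss'}u_{s'}$ is a convex combination, with $J_{ss'}\le\alpha$ for $s'\ge1$. The error $e^k=x^k-X$ obeys
$$e^{k+1}=J(y^k-Y).\tag{S3}$$
Set $\|u\|_*=\|u\|$ for `PLSD` and $\|u\|_*=\|Ju\|$ for `PLSD`$^\flat$. In both cases $\|Ju\|\le\|u\|_*\le\|u\|$.

For $1\le k<K$ we have $u_k\ge N$ and $u_k/(256\kappa)\le b_{k+1}\le u_k/(128\kappa)$. Hence $t_k$ grows geometrically up to $b/2$, after which $b-t_k$ decreases geometrically. It follows that, for $k\in[K]$,
$$u_k\ge N/2,\qquad b_k\ge\frac{\max(u_{k-1},u_k)}{300\kappa},\qquad K\le C\kappa\Lambda.\tag{S4}$$

Fix a pass. Put $g_i=\nabla U_i(X)-\eta_i$ and $\bar g=b^{-1}\sum_ig_i$. These paths are independent of the current permutation $\tau$. Put also $D_i^k=\nabla U_i(x^k)-\nabla U_i(X)$, and let $\hat D^k$ be its average over cohort $k$.

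Apart from rounding, the argument of $\mathscr C_t$ for $t\in\mathcal A_k$ and $i=\tau(t)$ is
$$w_t=b_kg_i+t_kD_i^k-t_{k-1}D_i^{k-1}.\tag{S5}$$
Each $\mathscr C_t$ is linear and increases the supremum norm by a factor at most $3n$. The total rounding error in any $\Sigma^k_s$ is therefore at most $K\cdot3n\cdot2b\delta\le\sqrt{\mu b^{-r}}$.

### S1.2 Quantitative bounds for one pass

For $\sigma>0$, define
$$\phi_k=\frac{128\,\sigma\sqrt{u_k}}{\mu t_k}.$$
The definition of the cohorts gives
$$\phi_{k+1}\ge\Big(1-\frac1{64\kappa}\Big)\phi_k\quad(k<K),\qquad \phi_K\le\frac{256\,\sigma\sqrt N}{m}.\tag{S6}$$

We say that the pass *starts at level $\sigma$* if
$$\max_s\frac1b\sum_i\mathbb E|g_{i,s}|^2\le\sigma^2,\qquad\|e^1\|\le\phi_1,\qquad\sigma^2\ge\mu b^{-r}.$$
For `PLSD`$^\flat$ we also require $\sigma^2\ge\mu d$.

**Proposition S1.** *If the pass starts at level $\sigma$, then $\|e^k\|\le\phi_k$ for all $k\in[K]$, and $\|e^{K+1}\|\le\|y^K-Y\|_*\le\phi_K$.*

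*Proof.* Suppose $\|e^j\|\le\phi_j$ for $j\le k$. By (S5) and Lemma S2(a) below, $\Sigma^k=t_k(\bar g+\hat D^k)+\zeta$, where $\zeta$ is the sum of four terms.

1. The term $\sum_{t\le t_k}(g_{\tau(t)}-\bar g)$. By the variance formula for sampling without replacement, its squared norm is at most $\sigma^2t_k(b-t_k)/(b-1)\le\sigma^2u_k$.
2. The term $\sum_{t\le t_k}(\mathscr C_tg_{\tau(t)}-g_{\tau(t)})$, which vanishes for `PLSD`. For `PLSD`$^\flat$ we have $\eta_i=0$, so $|g_{i,s}-g_{i,0}|\le M|X_s-\theta^\star|$. By Lemma S1 and (S2), its squared $*$-norm is at most $10\kappa^3\Lambda\mu d\le10\kappa^3\Lambda\sigma^2$.
3. The remainder $\xi$ of Lemma S2(a), with $\|\xi\|_*\le C\kappa^2\sqrt\Lambda K\sigma\le C\kappa^3\Lambda^{3/2}\sigma$.
4. The rounding error, of norm at most $\sigma$.

For large $C_0$, the last three terms total at most $\sigma\sqrt{N/2}$. Thus $\|\zeta\|_*\le2\sigma\sqrt{u_k}$.

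Since $\bar g+\bar\eta=\nabla U(X)/b$, we have
$$y^k-Y=e^k-\hat D^k/M-\zeta/(Mt_k).$$
Lemma S4 now gives
$$\|y^k-Y\|_*\le\Big(1-\frac1{32\kappa}\Big)\phi_k+\frac{\phi_k}{64\kappa}=\Big(1-\frac1{64\kappa}\Big)\phi_k .$$
By (S3) and (S6), this closes the induction. ∎

#### S1.2.1 Supporting Lemmata

**Lemma S1.** *Let $(v_t)$ be random paths such that each $s_t$ is independent of $\big(v_t,(v_{t'},s_{t'})_{t'<t}\big)$. Then*
$$\Big\|\sum_t(\mathscr C_tv_t-v_t)\Big\|_*^2\le5\kappa\Lambda\sum_t\|v_t-v_{t,0}\|^2 .$$

*Proof.* Only `PLSD`$^\flat$ needs an argument. The summands are martingale differences. Given $v_t$, the vector $(J(\mathscr C_tv_t-v_t))_s$ is the centred version of $nJ_{ss_t}(v_{t,s_t}-v_{t,0})$. Its second moment is at most
$$n\sum_{s'\ge1}J_{ss'}^2\,\mathbb E|v_{t,s'}-v_{t,0}|^2\le n\alpha\|v_t-v_{t,0}\|^2 .$$
Finally, $n\alpha\le5\kappa\Lambda$. ∎

The next lemma compares $(x^j)$ with a second sequence $(\tilde x^j)$ in two situations.

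- **(a)** $\tilde x^j=X$ for all $j$, with $j_0=0$ and $l\in[K]$.
- **(b)** Fix $j_0<k\le K$ and $t\in\mathcal A_{j_0}$. The paths $\tilde x^j$ come from rerunning the pass with the clients at positions $t$ and $t_k$ exchanged and all other randomness unchanged. Here $j_0\le l\le k-1$, and $\tilde x^j=x^j$ for $j\le j_0$.

Write $\Delta^j=x^j-\tilde x^j$ and $\Gamma_i^j=\nabla U_i(x^j)-\nabla U_i(\tilde x^j)$. Let $\hat\Gamma^j_{j'}$ be the average of $\Gamma_i^j$ over cohort $j'$.

**Lemma S2.** *In both situations,*
$$\sum_{j=j_0+1}^l\frac1{b_j}\sum_{t'\in\mathcal A_j}\mathscr C_{t'}\big(t_j\Gamma^j_{\tau(t')}-t_{j-1}\Gamma^{j-1}_{\tau(t')}\big)=t_l\hat\Gamma^l_l+\xi,$$
*where*
$$\|\xi\|_*\le CM\kappa\sqrt\Lambda\sum_{j=j_0+1}^l\frac{t_j\|\Delta^j\|}{\sqrt{u_j}} .$$

*Proof.* We have $|\Gamma^j_{i,s}|\le M|\Delta^j_s|$ and $t_{j_0}\Delta^{j_0}=0$. By Lemma S1, removing the operators $\mathscr C_{t'}$ changes the $j$-th summand by at most
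$$2M\sqrt{5\kappa\Lambda/b_j}\,\big(t_j\|\Delta^j\|+t_{j-1}\|\Delta^{j-1}\|\big)$$
in $*$-norm. Without these operators, the sum equals
$$t_l\hat\Gamma^l_l+\sum_{j_0<j<l}t_j\big(\hat\Gamma^j_j-\hat\Gamma^j_{j+1}\big).$$

Fix $j$ with $j_0<j<l$. Condition on the Gaussian noise, the earlier passes, the times $(s_{t'})$, and the clients in the first $t_{j-1}$ and last $N/2$ positions. In situation (b), condition also on $\tau(t_k)$. This determines $x^j$ and $\tilde x^j$.

Cohorts $j$ and $j+1$ are then uniform samples without replacement from the same set. Their averages have the same conditional mean, so
$$\|\hat\Gamma^j_j-\hat\Gamma^j_{j+1}\|\le M\|\Delta^j\|\big(b_j^{-1/2}+b_{j+1}^{-1/2}\big).$$
We conclude with (S4). ∎

Under H1 a cohort need not be strongly convex, and $x^k$ depends on which clients have already been used. We handle this with an exchange argument of the type used by Nagaraj et al. (2019) and Sherman et al. (2021).

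**Lemma S3.** *Suppose the pass starts at level $\sigma$ and $\|e^j\|\le\phi_j$ for $j\le k$. In situation (b) with $t>t_k/(4\kappa)$, we have $\|\Delta^k\|^2\le\phi_k^2/(8\kappa)$.*

*Proof.* In round $j_0$ the two runs differ only at position $t$. Each of $\tau(t)$ and $\tau(t_k)$ is uniform and independent of $(g_i)$. By (S4) and (S5), in either run,
$$\|w_t\|/b_{j_0}\le\sigma+C\kappa^2\sigma/\sqrt N\le2\sigma .$$
By Lemma S1, the resulting change in $\Sigma^{j_0}$ has $*$-norm at most $C\sqrt{\kappa\Lambda}\,\sigma$. Later rounds are covered by Lemma S2(b), and rounding contributes at most $2\sigma$ in total.

For $j_0\le l<k$ we have
$$\Delta^{l+1}=J\big(\Delta^l-(\Sigma^l-\tilde\Sigma^l)/(Mt_l)\big).$$
Let $E=\max_{j\le k}\|\Delta^j\|$, which is finite. Applying (S1) to $\Delta^l-\hat\Gamma^l_l/M$ gives
$$\|\Delta^{l+1}\|\le\|\Delta^l\|+\frac{C\sqrt{\kappa\Lambda}\,\sigma}{Mt}+\frac{C\kappa\sqrt\Lambda K}{\sqrt N}E .$$

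We sum over at most $K$ rounds. For large $C_0$ we have $C\kappa\sqrt\Lambda K^2/\sqrt N\le1/2$. Therefore $E\le CK\sqrt{\kappa\Lambda}\,\sigma/(\mu t_k)$, and
$$E^2/\phi_k^2\le C\kappa^3\Lambda^3/N\le1/(8\kappa).\qquad∎$$

**Lemma S4.** *If the pass starts at level $\sigma$ and $\|e^j\|\le\phi_j$ for $j\le k$, then*
$$\|e^k-\hat D^k/M\|\le\big(1-1/(32\kappa)\big)\phi_k .$$

*Proof.* Fix $s$ and define $f_i(\theta)=U_i(\theta)-U_i(X_s)-\langle\nabla U_i(X_s),\theta-X_s\rangle$. Then
$$0\le f_i(\theta)\le\tfrac M2|\theta-X_s|^2,\qquad\sum_if_i(\theta)\ge\tfrac m2|\theta-X_s|^2 .$$
Since $|\nabla f_i|^2\le2Mf_i$, smoothness also gives $f_i(\theta)\le2f_i(\theta')+M|\theta-\theta'|^2$.

Set $\bar f=\mathbb Ef_{\tau(t_k)}(x^k_s)$ and split the positions into three groups.

- The positions $t\le t_k/(4\kappa)$ and $t>b-N/2$ number at most $b/(2\kappa)$. They contribute at most $\frac m4|e^k_s|^2$ to $\sum_if_i(x^k_s)$.
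- For any other position $t>t_{k-1}$, exchangeability gives $\mathbb Ef_{\tau(t)}(x^k_s)=\bar f$.
- For any other position $t\le t_{k-1}$, exchanging $t$ and $t_k$ preserves the law of $\tau$. By Lemma S3,
$$\mathbb Ef_{\tau(t)}(x^k_s)=\mathbb Ef_{\tau(t_k)}(\tilde x^k_s)\le2\bar f+\mu\phi_k^2/8 .$$

Summing over positions yields $\bar f\ge\frac\mu8\mathbb E|e^k_s|^2-\frac\mu{16}\phi_k^2$. By convexity, $\mathbb E\langle\hat D^k_s,e^k_s\rangle\ge\bar f$. Hence (S1) gives
$$\mathbb E|e^k_s-\hat D^k_s/M|^2\le\Big(1-\frac1{8\kappa}\Big)\mathbb E|e^k_s|^2+\frac{\phi_k^2}{16\kappa}\le\Big(1-\frac1{16\kappa}\Big)\phi_k^2 .\qquad∎$$

### S1.3 Proof of Theorem 1

**First pass.** During step 2, the unused clients have a sum of potentials that is at least $(m-MN/2)$-strongly convex, and $m-MN/2\ge m/2$. The next client is uniform among them. By (S1), each update therefore satisfies
$$\|\theta_{\rm new}-\theta^\star\|\le\Big(1-\frac1{4\kappa}\Big)\|\theta-\theta^\star\|+\frac{\sqrt{B^\star/b}+\delta}{M}.$$
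After $N/2$ updates, (S2) gives
$$\|e^1\|\le e^{-N/(8\kappa)}R+\frac{4(\sqrt{B^\star/b}+\delta)}{\mu}+\sqrt{\frac{2d}m}\le11\sqrt{\mathcal H/\mu}.$$
Moreover, $b^{-1}\sum_i\mathbb E|g_{i,s}|^2\le2B^\star/b+4M^2d/m\le4\kappa^2\mu\mathcal H$. The first pass thus starts at level $\sigma_1=\sqrt{N\mu\mathcal H}$.

**Later passes.** Suppose a pass starts at level $\sigma$. At most $N$ clients keep their old memory, and they form a uniform subset independent of $(g_i)$. A client of cohort $k$ has $|g^{\rm new}_{i,s}|\le M|e^k_s|+\delta$. Using Proposition S1 and $b_ku_k\le t_k^2$, we obtain
$$\frac1b\sum_i\mathbb E|g^{\rm new}_{i,s}|^2\le\frac{N\sigma^2}b+\frac{C\kappa^2K\sigma^2}b+2\delta^2\le\frac{2N}b\sigma^2 .$$

Set $\sigma'=\sigma\sqrt{2N/b}$. Since $b\ge2N$, (S6) gives $\|e^{K+1}\|\le128\sigma'/(\mu\sqrt N)$. The next pass therefore starts at level $\sigma'$. The requirement $\sigma'^2\ge\mu b^{-r}$ holds throughout the $r$ passes because $\mathcal H\ge1/b$.

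In the last pass, $\sigma^2=N\mu\mathcal H(2N/b)^{r-1}$, so
$$m\phi_K^2\le CN\mathcal H(2N/b)^r.\tag{S7}$$

**Accuracy of the exact chain.** Let $P_\gamma$ be the unadjusted Langevin kernel for $U$. We use Theorem 1 of Vempala and Wibisono (2019). It states that if $U$ is $L$-smooth, $\pi$ satisfies a log-Sobolev inequality with constant $m$, and $\gamma\le m/(4L^2)$, then
$$\mathrm{KL}(\rho P_\gamma^j\,|\,\pi)\le e^{-\gamma mj}\,\mathrm{KL}(\rho\,|\,\pi)+8\gamma dL^2/m .$$
Strong convexity supplies the log-Sobolev inequality.

Take $\rho=P_\gamma(\theta,\cdot)$. The quadratic upper and lower bounds on $U$ give
$$\mathrm{KL}(\rho\,|\,\pi)\le\frac L2|\theta-\theta^\star|^2+\frac d2\log\frac1{2\gamma m}\le\frac L2|\theta-\theta^\star|^2+d\Lambda .$$
With our choice of $\gamma$ and $n$, it follows that
$$\mathrm{KL}\big(P^n_\gamma(\theta,\cdot)\,|\,\pi\big)\le\varepsilon^2/2+m|\theta-\theta^\star|^2.\tag{S8}$$

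**From paths to total variation.** Write $x=x^{K+1}$ for the final path. It satisfies
$$x_{s+1}=x_s-\gamma V_s+\sqrt{2\gamma}Z_{s+1},\qquad V=L(x-y^K).$$

Condition on the permutations. By induction over the algorithm, every quantity with time index $s$, including the memories, is a function of $Z_1,\dots,Z_s$. In particular, $x_0$ is deterministic, and $(x_1,\dots,x_s)$ and $(Z_1,\dots,Z_s)$ determine each other.

Given its past, $x_{s+1}$ is therefore Gaussian with mean $x_s-\gamma V_s$ and covariance $2\gamma I_d$. The chain rule and data processing give
$$\mathbb E\,\mathrm{KL}\big(\hat\pi\,|\,P_\gamma^n(x_0,\cdot)\big)\le\frac{n\gamma}4\|V-\nabla U(x)\|^2 .$$

Now
$$V-\nabla U(x)=\big[Le^{K+1}-\nabla U(x)+\nabla U(X)\big]-L(y^K-Y).$$
By (S1) for $U$ and Proposition S1, its norm is at most $2L\phi_K$. Pinsker's inequality, (S8) and $n\gamma m\le5\Lambda$ yield
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\varepsilon+C\kappa\sqrt{\Lambda m}\,\phi_K .$$
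The stated bound follows from (S7) for large $C_0$.

**Bits.** Each uploaded coordinate is $j\delta/\sqrt d$ for an integer $j$, which an Elias code sends in $O(\log(2+|j|))$ bits. By the bounds above, every evaluated gradient has root mean square at most
$$\sqrt{B^\star}+M\big(R+C\sqrt{\mathcal H/\mu}\big).$$
Jensen's inequality gives $O(\Lambda')$ expected bits per coordinate. A session sends at most $2(n+1)d$ coordinates. ∎

## S2 PROOF OF THEOREM 2

The first-pass estimates of Section S1.3 also hold for `PLSD`$^\flat$. They show that its pass starts at level $\sigma$ with $\sigma^2=N\mu(B^\star/m+d)$. By Proposition S1 and (S6),
$$\sqrt m\,\|e^{K+1}\|\le256N\sqrt{(B^\star/m+d)/b}.$$

The vector $X_n$ is independent of the permutation. By (S8) and Talagrand's inequality $mW_2^2\le2\,\mathrm{KL}$, its law is within $\varepsilon/\sqrt m$ of $\pi$ in $W_2$. The coupling $(x_n^{K+1},X_n)$ and the triangle inequality give the error bound.

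The bits are counted as above, with $B^\star/m+d$ in place of $\mathcal H$ and at most $4d$ coordinates per session. ∎

## S3 PROOF OF THEOREM 3

Notation from Sections S1 and S2 is no longer in force. We first study a pointer-chasing problem, in the tradition of Nisan and Wigderson (1993), in which each pointer depends on all clients. We then encode it in a posterior.

### S3.1 A collective pointer-chasing problem

Client $i$ holds a vector $T_i^0\in[-1,1]^q$ and tables $T_i^j:\{0,1\}^q\to[-1,1]^q$ for $j\in[r]$. All scalar entries are independent and uniform. With $w=\sqrt{b/r}/20$, define
$$S_0=\sum_iT_i^0,\qquad p_j=\lfloor S_j/w\rfloor\bmod2,\qquad S_{j+1}=\sum_iT_i^{j+1}(p_j),$$
where the floor and the remainder act coordinatewise.

We use two elementary facts. First, a sum of $l$ independent uniform variables on $[-1,1]$ is log-concave. Its density is therefore unimodal and bounded by its inverse standard deviation $\sqrt{3/l}$.

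Second, a unimodal density $f$ satisfies $\sum_{j\in\mathbb Z}f(y+jP)\le1/P+\sup f$. Consequently,
$$\text{a $P$-periodic set of length $\ell$ per period has probability at most }\ell\,(1/P+\sup f).\tag{S9}$$

**Lemma S5.** *Let $\hat S$ be the real output of a protocol with $r$ participations that uploads at most $\mathcal K$ bits on average over the tables. Then the first coordinate of $S_r$ satisfies*
$$\mathbb P\big(|\hat S-S_{r,1}|\le\sqrt b/500\big)\le0.02 .$$

*Proof.* The estimate below is concave in the mean cost. We may therefore fix the random string and average over it at the end.

**Epochs.** Let $v=\lfloor b/(2r)\rfloor$, so that $v-1\ge b/(4r)$. Divide the execution into epochs $0,\dots,r$. For $j<r$, epoch $j$ ends when $b-v$ distinct clients have spoken in it, or when the protocol stops. Epoch $r$ is the remainder.

Let $\Pi_j$ be the transcript up to the end of epoch $j$, with $\Pi_{-1}$ empty. Let $V_j$ be the set of clients silent during epoch $j$. Then $|V_j|\ge v$ for $j<r$.

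Also $|V_r|\ge b/2$. Indeed, if epoch $r$ is non-empty, at least $b-rv$ clients have spoken in each earlier epoch and have no participation left.

**Information about the tables.** Each value of $\Pi_j$ corresponds to a product of sets, one for each client. Given $\Pi_j$, the clients' inputs are thus independent. For $i\in V_j$, the set of client $i$ is the same as at the end of the previous epoch.

For $j\ge1$, let $\lambda_i^j(p)$ be the total variation distance from uniform of the law of $T_i^j(p)$, given $\Pi_{j-1}$ and all tables $T^{\ne j}$ of other levels. By the product structure, the function $\lambda_i^j$ depends only on $\Pi_{j-1}$ and $T_i^{\ne j}$. Pinsker's inequality and independence of the entries give
$$\mathbb E\sum_p\lambda_i^j(p)^2\le I\big(T_i^j;\Pi_{j-1}\mid T^{\ne j}\big)\le\mathcal K.\tag{S10}$$
Put $E_0=0$ and $E_j=\sum_i\lambda_i^j(p_{j-1})$.

**Induction.** Fix $j<r$ and a client $i$. Condition on $\Pi_j$, $T^{\ne j}$ and $T_i^j$. This determines $V_j$, $E_j$, the earlier pointers and the function $\lambda_i^{j+1}$.

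The summands of $S_j$ are conditionally independent. Those of the clients in $V_j\setminus\{i\}$ can be replaced by independent uniform vectors at total variation cost at most $E_j$.

After this replacement, apply (S9) to each coordinate, conditionally on the other summands. Every value of $p_j$ then has probability at most
$$\big(1/2+w\sqrt{12r/b}\big)^q\le2^{-q/2}.$$
By Cauchy–Schwarz and (S10),
$$\mathbb E\lambda_i^{j+1}(p_j)\le\mathbb EE_j+2^{-q/4}\sqrt{\mathcal K}.$$
Summing over $i$ and iterating gives $\mathbb EE_r\le2b^r2^{-q/4}\sqrt{\mathcal K}\le0.01$.

**Last level.** Condition on $\Pi_r$ and $T^{\ne r}$, which determine $\hat S$. At total variation cost at most $E_r$, replace the summands of $S_r$ indexed by $V_r$ with uniform vectors. The density of $S_{r,1}$ is then at most $\sqrt{6/b}$. The probability in the statement is at most $2\sqrt6/500+0.01\le0.02$. ∎

### S3.2 Construction of the potentials

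Rescaling $\theta$, we may assume $\mu=1$, so $m=b$. Write $\theta=(x_0,\dots,x_r,z)$ with $x_j\in\mathbb R^q$ and $z\in\mathbb R^{d'}$, where $d'\ge d/2$.

**Cutoffs.** For a closed convex set $Q$ and $\ell>0$, let
$$\psi_{Q,\ell}(\theta)=\big(1-\mathrm{dist}(\theta,Q)^2/\ell^2\big)_+^2 .$$
On $Q$ this function equals $1$ and has zero gradient. Everywhere, its gradient is bounded by $2/\ell$ and is $12/\ell^2$-Lipschitz.

A product $\psi$ of at most two factors of the form $\psi_{Q,\ell}$ or $1-\psi_{Q,\ell}$ satisfies the same bounds with constants $4$ and $32$. If $\psi$ also vanishes for $|x_j|>2\ell$, then the product rule shows that
$$\nabla\big(\psi(\theta)\langle g,x_j\rangle\big)\ \text{ is bounded by $9|g|$ and is $72|g|/\ell$-Lipschitz.}\tag{S11}$$

Set $c_0=1/500$. We take
$$U_i(\theta)=|\theta|^2-2P_i(\theta),\qquad P_i=\sum_{j=0}^rP_i^j .$$

**Level 0.** There are two cases.

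- *Case A: $B^\star\ge d$.* Set $a_0^2=B^\star/(16bq)$ and $P_i^0=a_0\langle T_i^0,x_0\rangle$.
- *Case B: $B^\star<d$.* Set $\ell_0=\sqrt{d/b}/10$, $a_0=c_0\ell_0/\sqrt q$ and
$$P_i^0=a_0\langle T_i^0,x_0\rangle\;\psi_{\{|x_0|\le\ell_0\},\ell_0}\;\big(1-\psi_{\{z=0\},\ell_0}\big).$$

In both cases $a_0^2\ge c\mathcal H/q$. In Case B, the clients agree at the mode but disagree where the posterior has its mass.

**Levels $j\ge1$.** Let $\beta=1/(300rq)$ and define
$$\ell_j=\frac{\beta wa_{j-1}}{2b},\qquad a_j=\frac{c_0\ell_j}{\sqrt q}=\frac{c\,a_{j-1}}{\sqrt b\,(rq)^{3/2}} .$$
For $\iota\in\mathbb Z^q$, set
$$Q_{j,\iota}=\Big\{\theta:\ x_{j-1}\in\frac{wa_{j-1}}b\big(\iota+[\beta,1-\beta]^q\big),\ |x_j|\le\ell_j\Big\},$$
$$P_i^j=a_j\sum_{\iota\in\mathbb Z^q}\psi_{Q_{j,\iota},\ell_j}\,\big\langle T_i^j(\iota\bmod2),x_j\big\rangle .$$

**Lemma S6.** *For all values of the tables, these potentials satisfy H1. In Case B, $\pi(|z|<\ell_0)\le0.01$.*

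*Proof.* The terms of $P_i^j$ have disjoint supports. Levels $j\ge1$ of the same parity depend on disjoint coordinates. By (S11), $\nabla P_i$ is therefore Lipschitz with constant $3\cdot72c_0\le1/2$. Each $U_i$ is thus $1$-strongly convex and $3$-smooth.

In Case A, (S11) and the geometric decay of $a_j$ give $|\nabla P_i|\le2a_0\sqrt q$. Since $\theta^\star=b^{-1}\sum_i\nabla P_i(\theta^\star)$, we get $|\theta^\star|^2\le\mathcal H$ and
$$\sum_i|\nabla U_i(\theta^\star)|^2\le4\sum_i|\nabla P_i(\theta^\star)|^2\le16bqa_0^2=B^\star .$$

In Case B, every $\nabla P_i^j$ vanishes at $0$. Hence $\theta^\star=0$ and $\nabla U_i(0)=0$ for all $i$.

Still in Case B, level $0$ changes $U$ by at most $4c_0b\ell_0^2\le d/100$. Without that level, $z$ has law $\mathrm N(0,I_{d'}/(2b))$. The Chernoff bound $\mathbb P(\chi^2_{d'}\le d'/25)\le e^{-d'}$ gives
$$\pi(|z|<\ell_0)\le e^{d/50-d/2}\le0.01 .\qquad∎$$

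### S3.3 Proof of Theorem 3

Call the tables *good* if every coordinate of $S_0,\dots,S_{r-1}$ is at distance at least $\beta w$ from $w\mathbb Z$. Each $S_j$ is marginally a sum of $b$ independent uniform vectors. By (S9), the tables are good with probability at least $1-3\beta rq=0.99$.

Condition $\pi$ on $z$, taking $|z|\ge\ell_0$ in Case B. The law of $x=(x_0,\dots,x_r)$ is then proportional to $e^{-W}$, where $W$ is $b$-strongly convex and does not depend on $z$.

For good tables, define $x^\circ_j=a_jS_j/b$. We have $|x_j^\circ|\le a_j\sqrt q$, so $x^\circ$ satisfies the constraints defining $Q_{j,\lfloor S_{j-1}/w\rfloor}$ for every $j\ge1$. The active cutoffs, including that of level $0$, equal $1$ there and have zero gradient. Thus
$$\nabla_{x_j}W(x^\circ)=2bx_j^\circ-2a_jS_j=0,$$
and $x^\circ$ minimises $W$.

Under the law proportional to $e^{-W}$, integration by parts gives
$$b\,\mathbb E|x-x^\circ|^2\le\mathbb E\langle\nabla W(x),x-x^\circ\rangle=(r+1)q.\tag{S12}$$

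Set $\Delta=a_r/(500\sqrt b)$. We have
$$a_r^2\ge\frac{c\mathcal H}{q}\Big(\frac{c}{b(rq)^3}\Big)^r,$$
so the hypothesis on $\mathcal H$ ensures $\Delta\ge20\sqrt{(r+1)q/b}$. By Markov's inequality and Lemma S6, every good instance satisfies
$$\pi\big(|x_{r,1}-x^\circ_{r,1}|\le\Delta/2\big)\ge0.98 .$$

Each $U_i$ is determined by the tables of client $i$. A sampling protocol therefore gives a protocol for Lemma S5, with output $\hat S=b\hat x_{r,1}/a_r$, where $\hat x$ is the $x$-part of $\hat\theta$.

The probability that the tables are not good, or that $|\hat x_{r,1}-x^\circ_{r,1}|\le\Delta$, is at most $0.03$. Hence some good instance has
$$\mathbb P\big(|\hat x_{r,1}-x^\circ_{r,1}|\le\Delta\big)\le0.03 .$$
On this instance, $\mathrm{TV}(\nu,\pi)\ge0.95$ and $mW_2^2(\nu,\pi)\ge0.95\,b\Delta^2/4\ge1$. ∎

## S4 PROOF OF THEOREM 4

We adapt the preceding construction so that the first client contacted faces exponentially many possible locations of the posterior.

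**Construction.** Let $q=\lfloor c_1d\rfloor$ for a small absolute constant $c_1$. Write $\theta=(x_0,x_1,z)$ with $x_0\in\mathbb R^q$ and $x_1\in\mathbb R$.

By the Varshamov–Gilbert bound, there is a set $\mathcal C\subset\{\pm1\}^q$ of size at least $e^{q/8}$ whose points are at Euclidean distance at least $\sqrt q$ from each other. Draw $p$ uniformly from $\mathcal C$.

Independently for each client, obtain $T_i^0$ from $p$ by setting each coordinate to zero with probability $15/16$. Let $T_i^1:\mathcal C\to[-1,1]$ have independent uniform entries. Put $S_0=\sum_iT_i^0$ and $S_1=\sum_iT_i^1(p)$.

Keep $a_0$ and $P_i^0$ as in Section S3.2. Set $\ell_1=a_0\sqrt q/80$ and $a_1=c_0\ell_1$, and define
$$Q_{p'}=\big\{|x_0-a_0p'/16|\le\ell_1,\ |x_1|\le\ell_1\big\},\qquad P_i^1=a_1x_1\sum_{p'\in\mathcal C}\psi_{Q_{p'},\ell_1}T_i^1(p').$$
The centres $a_0p'/16$ are at distance at least $5\ell_1$ from each other and from the origin. The supports are therefore disjoint and avoid the origin, and the proof of Lemma S6 applies.

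**Location of the posterior.** Let $x_j^\circ=a_jS_j/b$. Call the instance good if $|x_0^\circ-a_0p/16|\le\ell_1/2$. By Chebyshev's inequality, this fails with probability at most $1500/b\le0.01$.

On a good instance, $W$ equals $b|x-x^\circ|^2$ plus a constant on the ball of radius $\ell_1/2$ around $x^\circ$. We have $b\ell_1^2\ge cb\mathcal H\ge cd$, with $c$ independent of $c_1$. For small $c_1$ and large $d$, the argument of (S12) shows that this ball has mass at least $0.99$ under the law proportional to $e^{-W}$.

Conditionally on the ball, $x_1-x_1^\circ$ has second moment at most $1/(2b)$. Together with Lemma S6, this gives
$$\pi\big(|x_1-x_1^\circ|\le10/\sqrt b\big)\ge0.97.\tag{S13}$$

**The first client.** Fix the random string, and let $i$ be the first client contacted. Let $\lambda(p')$ be the total variation distance from uniform of the law of $T_i^1(p')$, given $T_i^0$ and the first message. As in (S10), $\mathbb E\sum_{p'}\lambda(p')^2$ is at most the mean cost $\mathcal K$.

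Given $T_i^0$, the codeword $p$ is independent of that message. An erasure pattern leaving $l$ coordinates allows at most $2^l$ values of $T_i^0$. Hence
$$\mathbb E\max_{p'}\mathbb P(p=p'\mid T_i^0)\le(17/16)^q/|\mathcal C|\le e^{-q/16}.$$
Two applications of Cauchy–Schwarz give $\mathbb E\lambda(p)\le(\mathcal Ke^{-q/16})^{1/2}$. After averaging over the random string, this is at most $0.01$ for cost $e^{cd}$, provided $c$ is small and $d$ is large.

Client $i$ never speaks again. The output is therefore determined by the first message and the other clients' tables. Given these, $p$ and $T_i^0$, the entry $T_i^1(p)$ is still within $\lambda(p)$ of uniform. With $\Delta=a_1/(100b)$, it follows that
$$\mathbb P\big(|\hat x_1-x_1^\circ|\le\Delta\big)\le0.02 .$$

Finally, $a_1^2\ge c\mathcal H$, so $\mathcal H\ge Cb$ gives $\Delta\ge20/\sqrt b$. As in Section S3.3, some good instance has $\mathbb P(|\hat x_1-x_1^\circ|\le\Delta)\le0.03$. Comparing with (S13) yields $\mathrm{TV}(\nu,\pi)\ge0.9$ and $mW_2^2(\nu,\pi)\ge1$. ∎
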